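# Near Linear Lower Bounds for Deterministic Blocker Set Sequences and Hub Sets in Weighted CONGEST Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A random sample of $O((n/h)\log n)$ nodes meets a shortest $h$-hop path between every pair of nodes with high probability, and drawing it takes no communication. Deterministic CONGEST algorithms for shortest paths and cycles replace the sample by a computed blocker set. Agarwal (2023) computes a sequence of such sets in $\tilde O(n)$ rounds. We show that every deterministic algorithm for a sequence with the same guarantees needs $\Omega(n/\log^5 n)$ rounds, even on undirected networks of diameter 3 with polynomial integer weights.

We also treat a single set of size $O((n/h)\log n)$ for $k$ sources on such networks, for $C\log n\le h\le n/250$ with a suitable constant $C$. If the set must meet hop-bounded shortest paths (a *hub set*), the deterministic round complexity is $\tilde\Theta(\min\{kh,n\})$. If it must meet only true shortest paths (a *blocker set*), we prove a lower bound of $\tilde\Omega(\min\{k,n/h\})$, which is tight for polylogarithmic $h$.

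The lower bounds also hold for Las Vegas algorithms. For sets of size $\rho n/h$ with $\rho\ge 8\ln n$, algorithms below our round bounds cannot improve on the failure probability of blind sampling by more than a constant factor in the exponent.

## 1 Introduction

### 1.1 Background and Motivation

Many shortest path algorithms begin by choosing a small set of nodes that meets the shortest paths with many hops. Ullman and Yannakakis [18] choose it at random. King [12] computes the paths first and then hits them greedily, and this method was brought to the CONGEST model in [3, 2].

Agarwal [1] builds a sequence of blocker sets deterministically in $\tilde O(n)$ rounds. From it he obtains $\tilde O(n)$-round algorithms for minimum weight cycle, directed all nodes shortest cycles, and shortest paths from $\sqrt n$ sources. The cycle bounds are optimal up to polylogarithmic factors [15].

This leaves the question of whether the sequence itself can be built faster. A sublinear construction would make it a candidate tool for problems that need far fewer than $n$ rounds, such as shortest paths from few sources in networks of small diameter. Faster blocker set algorithms were asked for in [3], which also raised the question of whether sampling can be derandomized in general.

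Lower bounds for computing distances do not answer these questions. They hold against randomized algorithms, and a randomized algorithm finds a blocker set in zero rounds.

### 1.2 Our Results

Table 1 summarizes the bounds. The formal definitions are in Section 2.3.

| Object | Deterministic upper bound | Lower bound (this paper) |
|---|---|---|
| Blocker set sequence | $\tilde O(n)$ [1] | $\Omega(n/\log^5 n)$ |
| Hub set | $\tilde O(\min\{kh,n\})$ (Theorem 5.5) | $\tilde\Omega(\min\{kh,n\})$ |
| Blocker set | $\tilde O(\min\{kh,n\})$ ([2, 1], Theorem 5.5) | $\tilde\Omega(\min\{k,n/h\})$ |

*Table 1: Rounds on weighted networks of diameter 3. The last two rows are for $k$ sources, size $O((n/h)\log n)$, and $C\log n\le h\le n/250$. We know of no earlier lower bounds for these tasks.*

#### 1.2.1 Blocker Set Sequences

The algorithms of [1] rest on two guarantees of the sequence: its sets are small, and every distance is the sum of two small-hop distances through one of their nodes. Any deterministic or Las Vegas construction with these guarantees needs $\Omega(n/\log^5 n)$ rounds (Corollary 4.4). The construction in [1] is therefore optimal up to polylogarithmic factors.

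#### 1.2.2 Single Hub Sets and Blocker Sets

Let the size bound be $\rho n/h$, where $\rho$ is a positive integer and $120\rho\le h\le n/250$. Theorem 4.3 shows that, up to one additive round, hub sets and blocker sets respectively require
$$\Omega\!\left(\frac{\min\{kh,\;n/\rho\}}{\rho^3\log n}\right)\qquad\text{and}\qquad\Omega\!\left(\frac{\min\{k,\;n/(\rho h)\}}{\rho\log n}\right)$$
rounds. For $\rho=360\lceil\log n\rceil$, Theorem 5.5 matches the first bound up to polylogarithmic factors on networks of diameter 3. In particular, when all nodes are sources, hub sets take $\tilde\Theta(n)$ rounds deterministically throughout this range of $h$, and zero rounds with randomization.

#### 1.2.3 Failure Probability

Theorem 4.3 applies to every algorithm that errs with probability below $2^{-2000\rho-5}$. Sampling errs with probability at most $e^{-\rho/4}$ once $\rho\ge8\ln n$. For such $\rho$, the best error probability is thus $2^{-\Theta(\rho)}$ for every round budget from zero up to our lower bound.

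#### 1.2.4 Scope

For blocker sets with polynomial $h$, a gap of about $h$ remains between our upper and lower bounds. The lower bounds concern constructing the sets from the graph, with no shortest path trees supplied as input. They are not lower bounds for the multi-source shortest paths problem itself.

### 1.3 Our Framework for Proving the Lower Bounds

Alice and Bob each simulate one side of a network. The construction has three steps.

1. **One line.** Place $L$ points on a line, and let a path skip any of them. Visiting point $x$ costs $3-2a_x-2b_x$, where Alice holds $a\in\{0,1\}^L$ and Bob holds $b\in\{0,1\}^L$. The shortest path visits exactly the points with $a_x=b_x=1$. If $f$ marks the points covered by the output, then the inputs $(u,u\oplus f)$ produce a path that avoids the output. The players cannot exclude these inputs without revealing a constant amount of information about this line.

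2. **Many lines.** We use many lines through the points of one grid. Convex weights stop the lines from interfering. All lines through a point share its two edges across the cut, so there are many more instances than cut edges.

3. **Many hop budgets.** For hub sets, each line carries about $h/\rho^2$ instances, and the hop budget selects one of them. This supplies the extra factor of $h$.

### 1.4 Related Work

#### 1.4.1 Deterministic Path Hitting

Agarwal and Ramachandran [2] give a blocker set algorithm with a stated bound of $\tilde O(kh)$ rounds. Karczmarz and Sankowski [11] construct hub sets in the parallel model by repeatedly doubling $h$, and the sequence in [1] follows a similar recursion. Our upper bound uses the doubling argument of [11]. It combines that argument with gradual derandomized sampling, in the spirit of [9], and almost pairwise independent bits [16].

In undirected graphs, some relaxations are easier. Henzinger, Krinninger and Nanongkai [10] give a deterministic form of path hitting that suffices for approximate distances. In *unweighted* undirected graphs, one can delete $\varepsilon n$ nodes in $O(\varepsilon^{-2}\log^7 n)$ deterministic rounds so that every remaining component has diameter $O(\varepsilon^{-1}\log^3 n)$ [6, Theorem 2.2]. The deleted nodes meet every longer shortest path. So for a sufficiently large polylogarithmic $h$, a hub set of size $O((n/h)\log^3 n)$ takes polylogarithmic time in that setting. With weights, Theorem 4.3 gives $\tilde\Omega(n)$ for the same parameters.

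#### 1.4.2 Lower Bounds

Two-party simulation across a cut is standard [8]. Censor-Hillel, Khoury and Paz [5] used it with the equality function to separate deterministic from randomized CONGEST algorithms.

Lines in a grid as a source of many unique shortest paths come from the distance preserver lower bounds of Coppersmith and Elkin [7]. Trading hops against weight appears in the source detection example of Lenzen and Patt-Shamir [14], and in the conditional lower bound for Bellman-Ford of Kociumaka and Polak [13]. Bodwin and Samborska [4] study the communication complexity of a related structure, shortcut sets.

### 1.5 Organization of the Paper

Section 2 contains the definitions. Section 3 constructs the hard networks and identifies their shortest paths. Section 4 proves the lower bounds, and Section 5 gives the matching algorithm for hub sets.

## 2 Preliminaries

### 2.1 CONGEST Model

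The network is a connected graph $G=(V,E)$ on $n$ nodes, with non-negative edge weights and distinct IDs from a known range of polynomial size. In each synchronous round, a node may send $O(\log n)$ bits to each neighbor, regardless of edge directions. Local computation is free. We write $D$ for the diameter of the underlying unweighted, undirected graph.

As in [1], our algorithm may put a constant number of weights or distances in one message. The lower bounds use polynomial integer weights, for which this convention adds no power.

Each node knows $n$, $h$, and whether it is a source. At the end it outputs whether it belongs to the computed set. After building a BFS tree in $O(D)$ rounds, the nodes can compute a sum in $O(D)$ rounds and broadcast $k$ values in $O(k+D)$ rounds [17].

### 2.2 Notations

We write $[L]=\{1,\dots,L\}$, and $\log$ has base 2. Paths are simple, and $wt(P)$ is the weight of $P$. The distance from $s$ to $t$ is $\delta(s,t)$. The least weight of an $s$–$t$ path with at most $h$ hops is $\delta^h(s,t)$.

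An $s$–$t$ path $P$ with exactly $h\ge1$ hops is

- *minimal* if $wt(P)=\delta^h(s,t)<\delta^{h-1}(s,t)$;
- *hop-unique* if every other $s$–$t$ path with at most $h$ hops is heavier;
- a *unique shortest path* if every other $s$–$t$ path is heavier.

Each of these conditions implies the one before it.

**Lemma 2.1** (cf. [11]). *Every subpath of a minimal path that has at least one hop is minimal. Replacing it by another minimal path with the same ends and the same number of hops gives a minimal path.*

*Proof.* If a subpath were not minimal, replacing it would either lower the weight without adding hops or remove hops without adding weight. Both contradict minimality of the whole path.

For the second claim, the replacement gives an $h$-hop walk of weight $\delta^h(s,t)<\delta^{h-1}(s,t)$. This walk cannot repeat a node, since deleting a cycle removes hops and adds no weight. ∎

### 2.3 Blocker Sets and Hub Sets

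**Definition 2.2.** Let $S\subseteq V$. A set $Q$ is an *$(S,h)$-hub set* if, for every $s\in S$ and $t\in V$ joined by a minimal $h$-hop path, some such path contains a node of $Q$ other than $s$. It is an *$(S,h)$-blocker set* if this holds for those pairs that also satisfy $\delta^h(s,t)=\delta(s,t)$.

Every hub set is a blocker set. Hub sets are the notion of [11], restricted to a source set. A set that meets, below the root, all depth-$h$ paths in the trees used in [1, 2] is a blocker set.

We exclude the first node because otherwise $S$ itself would be an answer. For $S=V$ this convention is immaterial. A set that works for $h$ hops with the first node allowed works for $h+1$ hops in our sense, by Lemma 2.1 applied to the last $h$ hops.

**Lemma 2.3** ([18]). *Let $\rho\le h\le n/250$. If each node joins $Q$ independently with probability $\rho/(2h)$, then $Q$ is a $(V,h)$-hub set of size at most $\rho n/h$, except with probability at most $n^2e^{-\rho/2}$.*

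*Proof.* Fix one minimal $h$-hop path for each of the at most $n^2-1$ pairs that have one. Each is missed with probability at most $e^{-\rho/2}$. By the Chernoff bound, $|Q|>\rho n/h$ has probability at most $e^{-\rho n/(6h)}\le e^{-\rho/2}$. ∎

## 3 Constructing the Hard Networks

Fix positive integers $n,k,h,\rho$ with $k\le n$ and $120\rho\le h\le n/250$. Set
$$L=2000\rho,\qquad \ell=\Big\lfloor \frac{h}{120\rho}\Big\rfloor,\qquad m=\Big\lfloor\frac{n}{15L\ell}\Big\rfloor,\qquad \kappa=\min\{k,\lceil m/L\rceil\}.$$
Let $J=1$ for the blocker set lower bound, and $J=\lceil \ell/L\rceil$ for the hub set lower bound.

We have $\ell\ge1$ and $h/(240\rho)\le\ell\le h/(120\rho)$. Hence $15L\ell\le250h\le n$, so $m\ge1$ and $m\ge n/(30L\ell)$. It follows that
$$L\ell\ge 8h,\qquad \frac{mL}{4}\ge\frac{\rho n}{h},\qquad m\ge\frac{n}{500h},\qquad L(J-1)<\ell,\qquad J\le\ell. \tag{1}$$

### 3.1 The Graph

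The *points* are the elements of $[L]\times[2m]$. The first coordinate of a point is its *column*.

A *gadget* is a triple $g=(\alpha,\beta,j)$ with *slope* $\alpha\in\{0,\dots,\kappa-1\}$, offset $\beta\in[m]$, and *class* $j\in[J]$. Its *line* consists of the points
$$p_{g,x}=(x,\ \beta+\alpha x),\qquad x\in[L].$$
These lie in the grid because $(\kappa-1)L<m$. The number of gadgets is $K=\kappa mJ$.

Every node lies on one of two sides, $\mathsf A$ or $\mathsf B$. We write $\bar\sigma$ for the side opposite to $\sigma$. The undirected graph has the following parts.

**Bridges.** For each point $p$ and side $\sigma$, there is a path $\Gamma(p,\sigma)$ with nodes $v_{2\ell},\dots,v_1,v_0$. Its *exit* $v_0$ lies on side $\bar\sigma$. Its other nodes lie on side $\sigma$.

**Sources.** For each slope $\alpha$, there is a node $s_\alpha$ on side $\mathsf A$.

**Links.** Each gadget $g=(\alpha,\beta,j)$ contributes two kinds of edges.

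- For each $x'\in[L]$, a *source link* joins $s_\alpha$ to node $v_{\ell+j}$ of $\Gamma(p_{g,x'},\mathsf A)$.
- For all $x<x'$ in $[L]$ and each side $\sigma$, an *inner link* joins the exit of $\Gamma(p_{g,x},\bar\sigma)$ to node $v_{\ell+j}$ of $\Gamma(p_{g,x'},\sigma)$. Both ends lie on side $\sigma$.

A line is determined by two points, or by one point and a slope. So the ends of a link determine its gadget, and there are no parallel edges.

**Centers.** Each side $\sigma$ has a node $z_\sigma$ adjacent to all other nodes on that side, and $z_{\mathsf A}$ is adjacent to $z_{\mathsf B}$.

This uses $4mL(2\ell+1)+\kappa+2\le15mL\ell\le n$ nodes. We bring the total to $n$ by adding nodes on side $\mathsf A$ that are adjacent only to $z_{\mathsf A}$. Let $S$ be any fixed set of $k$ nodes containing all the $s_\alpha$.

The diameter is at most 3. Exactly $4mL+1$ edges join the two sides: one in each bridge, and $z_{\mathsf A}z_{\mathsf B}$.

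### 3.2 The Weights

The weights depend on two inputs $a,b\in\{0,1\}^{K\times L}$. Put
$$\eta_{\mathsf A}(g,x)=1-2a_{g,x},\qquad \eta_{\mathsf B}(g,x)=2-2b_{g,x},\qquad T_g=\{x\in[L]:a_{g,x}=b_{g,x}=1\}.$$
The sum $\eta_{\mathsf A}(g,x)+\eta_{\mathsf B}(g,x)$ equals $-1$ if $x\in T_g$, and is at least $1$ otherwise.

Give each $s_\alpha$ *height* $0$. Give node $v_i$ of a bridge in column $x$ height $x(2\ell+1)-i$. Height strictly increases along a bridge toward its exit, and along each link from its first-named end to its second.

Every bridge edge and link receives four integer costs. The cost $c_1\ge1$ is the height difference between its ends. On bridge edges, $c_2=c_3=c_4=0$. To define the costs of links, put
$$\phi_\alpha(x,y)=2\alpha y-\alpha^2x,\qquad \psi(j)=(J-j)^2-(L+1)(J-1)^2 .$$
The links of gadget $g=(\alpha,\beta,j)$ have the following costs.

| Link | $c_2$ | $c_3$ | $c_4$ |
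|---|---|---|---|
| source link to column $x'$ | $\phi_\alpha(p_{g,x'})$ | $\psi(j)$ | $\eta_{\mathsf A}(g,x')$ |
| inner link from $x$ to $x'$ on side $\sigma$ | $(x'-x)\alpha^2$ | $\psi(j)$ | $\eta_\sigma(g,x)+\eta_\sigma(g,x')$ |

The weight of a bridge edge or link is
$$w=n^{12}c_1+n^8c_2+n^4c_3+c_4 .$$
Edges incident to a center have weight $n^{15}$. Call the resulting network $G(a,b)$.

All costs have absolute value at most $n^2$, and $c_1\le n$. So every bridge edge and link has weight between $1$ and $n^{14}$. In particular, a path that avoids the centers is lighter than any path using an edge at a center.

Along a path that avoids the centers, each cost sums to less than $n^3$ in absolute value. Comparing the weights of two such paths is therefore the same as comparing their total costs $(c_1,c_2,c_3,c_4)$ lexicographically.

The edges incident to side $\mathsf A$ have weights that depend only on $a$. Those incident to side $\mathsf B$ have weights that depend only on $b$.

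### 3.3 The Planted Paths

Let $g=(\alpha,\beta,j)$, and suppose that $T_g=\{x_1<\dots<x_r\}$ is nonempty. The *planted path* $P_g$ starts at $s_\alpha$ and uses links of $g$ to traverse
$$\Gamma(p_{g,x_1},\mathsf A),\quad \Gamma(p_{g,x_2},\mathsf B),\quad \Gamma(p_{g,x_3},\mathsf A),\ \dots$$
in this order. It enters each bridge at $v_{\ell+j}$ and leaves at the exit. It ends at the exit $t$ of the $r$-th bridge, and has $r(\ell+j+1)$ hops.

**Lemma 3.1.** *The path $P_g$ is hop-unique. If $J=1$, it is a unique shortest path.*

*Proof.* Let $P$ be an $s_\alpha$–$t$ path with $wt(P)\le wt(P_g)$. If $J>1$, assume also that $P$ has no more hops than $P_g$. We show that $P=P_g$. The path $P$ avoids the centers, so we can examine its four costs in order.

*(i) $P$ moves upward.* The total $c_1(P)$ is at least the height of $t$, with equality exactly when height increases at every step. Equality holds for $P_g$, so it holds for $P$.

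The only upward edge from a non-exit bridge node is the next bridge edge. Hence $P$ consists of some number $r'$ of links, each followed by the traversal of a bridge to its exit.

*(ii) $P$ stays on the line of $g$.* Consider an inner link of slope $\alpha'$ from a point $p$ in column $x$ to a point $p'$ in column $x'$. Its cost $c_2$ satisfies
$$(x'-x)\alpha'^2=\phi_\alpha(p')-\phi_\alpha(p)+(x'-x)(\alpha'-\alpha)^2 .$$
The potentials telescope, starting from the cost of the source link. Therefore
$$c_2(P)=\phi_\alpha(p_{g,x_r})+\sum_{\text{inner links of }P}(x'-x)(\alpha'-\alpha)^2 .$$
For $P_g$ the sum is zero. So every link of $P$ has slope $\alpha$, and $c_2(P)=c_2(P_g)$. Distinct lines of slope $\alpha$ are disjoint, and $P$ ends at a bridge of $p_{g,x_r}$. Thus all links of $P$ lie on the line of $g$.

*(iii) Every link of $P$ has class $j$.* This is trivial if $J=1$, so let $J>1$. Let the classes of the links of $P$ be $j_1,\dots,j_{r'}$. Then $P$ has $\sum_i(\ell+j_i+1)\ge r'(\ell+2)$ hops. By (1), the number of hops of $P_g$ is at most
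$$r(\ell+2)+L(J-1)<(r+1)(\ell+2).$$
Hence $r'\le r$.

If $r'<r$, then
$$c_3(P)-c_3(P_g)\ge(L+1)(J-1)^2-r(J-j)^2>0,$$
which is impossible. So $r'=r$, and the hop bound gives $\sum_i(j-j_i)\ge0$. Now
$$c_3(P)-c_3(P_g)=2(J-j)\sum_i(j-j_i)+\sum_i(j-j_i)^2 .$$
This is positive unless every $j_i$ equals $j$.

*(iv) $P$ visits exactly the columns in $T_g$.* By (ii) and (iii), all links of $P$ belong to $g$. Since $r'=r$ when $J>1$, and $c_3=0$ when $J=1$, the first three costs of $P$ and $P_g$ agree.

Let $X$ be the set of columns that $P$ visits. Its largest element is $x_r$. Each bridge of $P$ except the last is entered by a link on one side and left by a link on the other. Such a bridge in column $x$ therefore contributes $\eta_{\mathsf A}(g,x)+\eta_{\mathsf B}(g,x)$ to $c_4(P)$. The last bridge is determined by $t$, and contributes equally to $P$ and $P_g$. Consequently
$$c_4(P)-c_4(P_g)\ge|X\setminus T_g|+|T_g\setminus X|.$$
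So $X=T_g$. An upward path from $s_\alpha$ that uses only links of $g$ is determined by its columns, and hence $P=P_g$. ∎

**Lemma 3.2.** *If $|T_g|\ge L/8$, then $P_g$ has at least $h$ hops. Its first $h$ hops form a hop-unique path, which is a unique shortest path if $J=1$.*

*Proof.* By (1), $P_g$ has at least $L\ell/8\ge h$ hops.

Suppose another path with the same ends as the prefix is no heavier and, if $J>1$, has at most $h$ hops. Substitute it for the prefix. This gives an $s_\alpha$–$t$ walk that differs from $P_g$, is no heavier, and has no more hops if $J>1$. If the walk is a path, it contradicts Lemma 3.1. Otherwise, deleting its cycles gives a strictly lighter path, which again contradicts Lemma 3.1. ∎

## 4 Lower Bounds for Blocker Sets and Hub Sets

For a node set $Q$, let $F(Q)$ be the set of points $p$ such that $Q$ meets $\Gamma(p,\mathsf A)$ or $\Gamma(p,\mathsf B)$. Bridges are disjoint, so $|F(Q)|\le|Q|$.

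We say that an input $(a,b)$ *escapes* a set of points $F$ if some gadget $g$ has $|T_g|\ge L/8$ and $p_{g,x}\notin F$ for all $x\in T_g$.

**Lemma 4.1.** *If $(a,b)$ escapes $F(Q)$, then $G(a,b)$ has a hop-unique $h$-hop path that starts in $S$ and avoids $Q$ after its first node. If $J=1$, this path is a unique shortest path.*

*Proof.* Apart from its first node, $P_g$ lies in bridges of points outside $F(Q)$. Apply Lemma 3.2. ∎

A *rectangle* is a set of inputs of the form $\mathcal A\times\mathcal B$. Its *density* is the fraction of all inputs that it contains. The next lemma shows that no small set of points is safe for a dense rectangle.

**Lemma 4.2.** *Let $|F|\le mL/4$, and let $\mathcal A\times\mathcal B$ have density at least $2^{-K/200}$. Then at least a $2^{-L-3}$ fraction of its inputs escape $F$.*

*Proof.* Call a gadget *light* if its line has at most $L/2$ points in $F$. For a fixed slope and class, the $m$ lines are disjoint, so at least half of them are light. There are thus at least $K/2$ light gadgets.

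Draw $(a,b)$ uniformly from the rectangle. Then $a$ and $b$ are independent, and their entropies satisfy $H(a)+H(b)\ge2KL-K/200$. Write $a_g,b_g\in\{0,1\}^L$ for their rows. Subadditivity of entropy gives
$$\sum_g\big[(L-H(a_g))+(L-H(b_g))\big]\le K/200 .$$
Every term is non-negative, so some light gadget $g$ has a term of at most $1/100$. By Pinsker's inequality, each of $a_g$ and $b_g$ is within total variation distance $\sqrt{(\ln2)/200}<1/16$ of uniform.

Call a string *rare* for $a_g$ if $a_g$ takes that value with probability less than $2^{-L-1}$. Each rare string contributes more than $2^{-L-1}$ to the distance from uniform. So fewer than $1/8$ of all strings are rare for $a_g$. The same holds for $b_g$.

Let $f\in\{0,1\}^L$ mark the columns $x$ with $p_{g,x}\in F$. Call $u\in\{0,1\}^L$ *good* if

1. $u$ is not rare for $a_g$;
2. $u\oplus f$ is not rare for $b_g$; and
3. $u$ has at least $L/8$ ones in unmarked columns.

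At least $L/2$ columns are unmarked. For uniform $u$, the number of ones in them has mean at least $L/4$ and variance at most $L/4$. By Chebyshev's inequality, condition 3 fails with probability at most $16/L<1/4$. Hence at least $2^{L-1}$ strings are good.

If $u$ is good and $(a_g,b_g)=(u,u\oplus f)$, then $T_g$ is exactly the set of unmarked columns in which $u$ is one. The input then escapes $F$. These events are disjoint for distinct $u$, and by independence each has probability at least $2^{-2L-2}$. Their union has probability at least $2^{-L-3}$. ∎

We now apply these lemmas to the rectangles defined by the messages that cross the cut.

**Theorem 4.3.** *Let $n,k,h,\rho$ be positive integers with $k\le n$ and $120\rho\le h\le n/250$. Consider a CONGEST algorithm for undirected $n$-node networks of diameter at most 3, with integer weights in $[1,n^{15}]$ and $|S|=k$. Suppose that, on every such network,*

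- *it halts within $R$ rounds with probability at least $1/2$; and*
- *the probability that it halts within $R$ rounds with an incorrect output is less than $2^{-2000\rho-5}$.*

*(a) If a correct output is an $(S,h)$-blocker set of size at most $\rho n/h$, then*
$$R+1=\Omega\!\left(\frac{\min\{k,\;n/(\rho h)\}}{\rho\log n}\right).$$

*(b) If a correct output is an $(S,h)$-hub set of size at most $\rho n/h$, then*
$$R+1=\Omega\!\left(\frac{\min\{kh,\;n/\rho\}}{\rho^3\log n}\right).$$

*The bounds hold even if the nodes know the topology and share randomness. They also hold if the output need only meet, after their first node, the $h$-hop paths from $S$ that are unique shortest paths in (a), or hop-unique in (b).*

*Proof.* Use the networks $G(a,b)$, with $J=1$ for (a) and $J=\lceil\ell/L\rceil$ for (b). Let $\lambda=O(\log n)$ bits suffice to encode a message or its absence. We claim that
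$$R+1>\frac{\kappa J}{2000L\lambda}. \tag{2}$$
Suppose that (2) fails, and fix the random bits of the algorithm.

Alice, who holds $a$, simulates side $\mathsf A$ for $R$ rounds. Bob, who holds $b$, simulates side $\mathsf B$. They exchange the messages that cross the $4mL+1$ cut edges. Afterwards each player sends one bit saying whether all of that player's nodes have halted. Each also sends one bit per point, saying whether any of that player's nodes in the two bridges of the point has joined $Q$. The total number of bits is
$$M=2(4mL+1)\lambda R+4mL+2 .$$
Since (2) fails, $M+2\le10mL\lambda(R+1)\le K/200$.

The transcripts partition the inputs into at most $2^M$ rectangles. Within a rectangle, either the algorithm halts on all inputs or on none. If it halts, the set $F=F(Q)$ is the same on all of them. Call a rectangle *large* if its density is at least $2^{-M-2}$. The rectangles that are not large cover at most a quarter of the inputs.

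Consider a large rectangle on which the algorithm halts. Its density is at least $2^{-K/200}$. If $|F|>mL/4$, then (1) gives $|Q|>\rho n/h$, and the output is incorrect throughout the rectangle. Otherwise, Lemmas 4.1 and 4.2 show that it is incorrect on at least a $2^{-L-3}$ fraction of the rectangle.

Now draw the random bits, and draw the input uniformly. With probability at least $1/2-1/4$, the input lies in a large rectangle on which the algorithm halts. So the algorithm halts with an incorrect output with probability at least $2^{-L-5}$. The same must then hold for some fixed input. As $L=2000\rho$, this contradicts the hypothesis, and (2) follows.

Finally, (1) gives $\kappa\ge\min\{k,\,n/(500hL)\}$. Substituting this and $J=1$ in (2) proves (a). Substituting $J\ge\ell/L=\Omega(h/\rho^2)$ proves (b). ∎

Deterministic algorithms satisfy the hypotheses of the theorem. So do Las Vegas algorithms with expected round complexity at most $R/2$, by Markov's inequality. For $\rho\ge8\ln n$, Lemma 2.3 achieves error at most $e^{-\rho/4}$ in zero rounds, which gives the statement in Section 1.2.3.

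The two conditions in the next corollary are Lemmas 3.1 and 3.2 of [1].

**Corollary 4.4.** *Let $h_j=\log^{j+2}n$. Suppose that a deterministic or Las Vegas algorithm computes sets $Q_0=V,Q_1,Q_2,\dots$ such that*

1. *for all $s,t$, there are $j$ and $q\in Q_j$ with $\delta(s,t)=\delta^{h_j}(s,q)+\delta^{h_j}(q,t)$; and*
2. *$|Q_j|=O(n\log n/h_{j-1})$ for all $j\ge1$.*

*Then it takes $\Omega(n/\log^5n)$ rounds (in expectation, if it is Las Vegas) on some undirected network of diameter at most 3 with polynomial positive integer weights.*

*Proof.* Let $Q=\bigcup_{j\ge1}Q_j$ and $h=\lfloor2h_0\rfloor+2$. Summing a geometric series gives $|Q|=O(n/\log n)$. Thus $|Q|\le\rho n/h$ for an integer $\rho=\Theta(\log n)$, and $120\rho\le h\le n/250$ for large $n$.

Let $P$ be a unique shortest path with $h$ hops, and let $P'$ be $P$ without its first node. Then $P'$ is a unique shortest path with more than $2h_0$ hops. Condition 1 gives a shortest walk between its ends that passes through some $q\in Q_j$ and has at most $2h_j$ hops. The weights are positive, so this walk is $P'$. Hence $j\ge1$, and $P'$ meets $Q$.

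Theorem 4.3(a) with $S=V$ now gives $\Omega(n/(\rho^2h\log n))=\Omega(n/\log^5n)$ rounds. ∎

## 5 Computing Hub Sets Deterministically

In this section $G$ may be directed or undirected, with arbitrary non-negative weights, and $1\le h<n$. Hop-bounded shortest paths from one source need not form a tree, so we do not use the tree-based procedure of [2]. Our algorithm needs only to count how many nodes of a given set lie on each path.

**Lemma 5.1.** *In $O(|S|h+D)$ rounds, the network can fix a minimal $h$-hop path $P_{s,t}$ for every pair $(s,t)\in S\times V$ that has one. Afterwards, given a set $A$ whose nodes know their membership, every $t$ can learn $|A\cap(P_{s,t}\setminus\{s\})|$ for all these $s$ in $O(|S|h)$ rounds.*

*Proof.* Broadcast $S$, and run $h$ rounds of Bellman-Ford from each source in turn. Whenever $\delta^i(s,v)<\delta^{i-1}(s,v)$, node $v$ records an in-neighbor $u$ with $\delta^i(s,v)=\delta^{i-1}(s,u)+w(u,v)$.

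If $i=1$, then $u=s$. If $i>1$, then $\delta^{i-1}(s,u)<\delta^{i-2}(s,u)$, since otherwise $\delta^{i-1}(s,v)\le\delta^i(s,v)$. So the records can be followed from $t$ back to $s$. They give an $h$-hop walk of weight $\delta^h(s,t)$, which is a minimal path as in Lemma 2.1.

To count, process the sources in turn. In round $i$, each node sends its out-neighbors the count for its recorded $(i-1)$-hop path, if it has one. A node with a record for $i$ hops takes the count of the recorded neighbor, and adds one if it belongs to $A$. ∎

**Lemma 5.2.** *Let $\epsilon=1/(40\log n)$. There is a multiset $\mathcal X$ of $O(\log^3n)$ maps from IDs to $\{\pm1\}$ such that a uniform $\chi\in\mathcal X$ satisfies $\mathbb E\chi(u)=0$ and $|\mathbb E\chi(u)\chi(v)|\le\epsilon$ for all $u\ne v$.*

*Proof.* Take $O(\epsilon^{-2}\log n)$ independent random maps. By Hoeffding's inequality and a union bound over pairs of IDs, the second condition holds with positive probability. Adding the negation of each map preserves it and gives the first. ∎

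Every node finds the same $\mathcal X$ by local search. We identify each $P_{s,t}$ with its set of $h$ nodes other than $s$. For a nonempty family $\mathcal U$ of these sets and a node set $A$, define
$$Z_i(A,X)=\frac{2^i|A\cap X|}{|X|},\qquad \Phi_i(A)=(Z_i(A,V)-1)^2+\frac1{|\mathcal U|}\sum_{X\in\mathcal U}(Z_i(A,X)-1)^2 .$$

**Algorithm 1: Computing an $(S,h)$-hub set**

1. Fix the paths of Lemma 5.1. Let $\mathcal U$ consist of all of them, and set $Q\leftarrow\emptyset$.
2. While $\mathcal U\ne\emptyset$, run the following *phase*.
   - (a) Set $A_0\leftarrow V$ and $i\leftarrow0$.
   - (b) While $2^i\le h/80$: among the sets $\{v\in A_i:\chi(v)=1\}$ with $\chi\in\mathcal X$, let $A_{i+1}$ be the first that minimizes $\Phi_{i+1}$, and increase $i$ by one.
   - (c) Add $A_i$ to $Q$, and remove from $\mathcal U$ the paths that $A_i$ meets.

**Lemma 5.3.** *Algorithm 1 computes an $(S,h)$-hub set of size at most $120\lceil\log n\rceil\,n/h$ in $O((|S|h+D)\log^5n)$ rounds.*

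*Proof.* Consider one step of the loop in 2(b), with $\chi$ drawn uniformly from $\mathcal X$. Let $X\in\mathcal U\cup\{V\}$, so that $|X|\ge h$. Put $Z=Z_i(A_i,X)$ and $Y=\sum_{v\in A_i\cap X}\chi(v)$.

After the step, $Z$ becomes $Z'=Z+2^iY/|X|$. By Lemma 5.2, $\mathbb EY=0$ and $\mathbb EY^2\le|A_i\cap X|+\epsilon|A_i\cap X|^2$. Hence
$$\mathbb E(Z'-1)^2\le(Z-1)^2+\frac{2^i}{h}Z+\epsilon Z^2 .$$
Both $Z$ and $Z^2$ are at most $2+2(Z-1)^2$. So the best $\chi$ gives
$$\Phi_{i+1}(A_{i+1})\le\Phi_i(A_i)+\Big(\frac{2^i}{h}+\epsilon\Big)\big(4+2\Phi_i(A_i)\big).$$

Let $I\le\log n$ be the number of steps in the phase. The stopping rule gives $\sum_{i<I}(2^i/h+\epsilon)\le1/40+1/40$. Since $\Phi_0(V)=0$, induction shows that
$$\Phi_i(A_i)\le5\sum_{i'<i}\Big(\frac{2^{i'}}{h}+\epsilon\Big)\le\frac14\qquad\text{for all } i\le I.$$

A path missed by $A_I$ has $Z_I=0$, so at most a quarter of $\mathcal U$ is missed. Also $Z_I(A_I,V)\le3/2$ and $2^I>h/80$, so $|A_I|\le120n/h$. Initially $|\mathcal U|<n^2$, so there are at most $\lceil\log n\rceil$ phases.

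Evaluating $\Phi$ for one $\chi$ takes one counting pass of Lemma 5.1 and a constant number of global integer sums. This costs $O(|S|h+D)$ rounds, and there are $O(\log^5n)$ evaluations in all. ∎

When $|S|h$ exceeds $n$, we use the doubling argument of [11].

**Lemma 5.4.** *Let $h\ge2$ and $h'=\lfloor h/2\rfloor$. If $Q'$ is a $(V,h')$-hub set and $Q$ is a $(Q',h')$-hub set, then $Q$ is a $(V,h)$-hub set.*

*Proof.* Take a minimal $h$-hop path. By Lemma 2.1, we may replace its first $h'$ hops so that it contains a node $x\in Q'$ at some position $i$ with $1\le i\le h'$. Since $i+h'\le h$, we may then replace the $h'$ hops after $x$ so that they contain a node of $Q$ other than $x$. The result is a minimal $h$-hop path with the original ends. ∎

**Theorem 5.5.** *In a directed or undirected network with non-negative weights, an $(S,h)$-hub set of size at most $360\lceil\log n\rceil\,n/h$ can be computed deterministically in $\tilde O(\min\{|S|h,n\}+D)$ rounds.*

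*Proof.* Count the sources. If $|S|h\le n$, run Algorithm 1.

Otherwise, compute a $(V,h)$-hub set recursively. For $h=1$, return $V$. For $h\ge2$, let $h'=\lfloor h/2\rfloor$, compute a $(V,h')$-hub set $Q'$, and run Algorithm 1 on $(Q',h')$. The result is correct by Lemma 5.4. It has the stated size by Lemma 5.3, since $h'\ge h/3$.

As $|Q'|h'=O(n\log n)$ and $D<n$, each of the $O(\log n)$ levels takes $\tilde O(n)$ rounds. ∎

Comparing Theorems 4.3 and 5.5 gives the tight bounds.

**Corollary 5.6.** *Let $\rho=360\lceil\log n\rceil$, $120\rho\le h\le n/250$, and $1\le k\le n$. On networks of diameter at most 3 with integer weights in $[1,n^{15}]$, the deterministic round complexity of computing an $(S,h)$-hub set of size at most $\rho n/h$ for $|S|=k$ is $\tilde\Theta(\min\{kh,n\})$. If $h$ is also polylogarithmic in $n$, the complexity of computing an $(S,h)$-blocker set of this size is $\tilde\Theta(k)$.*
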